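# In large groups, shared evidence improves slow decisions and decision order reveals the truth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Members of a group often draw on the same evidence, and their shared errors do not average out in a vote. We study $N$ noncommunicating drift-diffusion agents who choose between two alternatives, differ only in independently drawn initial biases, and share a fixed fraction $0<c<1$ of their noise. We prove that as $N\to\infty$ the last agents to decide are strictly more accurate than a lone unbiased observer. For strong evidence, the exponent of their limiting error probability is larger by the factor $\min\{1/(1-c),2\}$. We also find this probability in closed form as $c\to1$. Every voting rule that ignores decision order has an error bounded away from zero. In contrast, giving weight $1/r$ to the $r$th choice from the end yields an error that decays as a power of $N$. No rule that stops by the last decision achieves faster than power-law decay.

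---

A standard model of choice lets a belief drift and diffuse until it reaches one of two thresholds [1]. Linn, Lawley, Karamched, Kilpatrick, and Josić [2] analyzed large groups of such agents with independent evidence. They showed that the first deciders follow their biases, while the last are exactly as accurate as a lone unbiased observer. They noted that correlated evidence would change this picture, and proposed weighting choices by their order.

Correlation is a classical obstacle to collective accuracy, in juries [3] and in neural populations [4]. Stickler et al. [5] studied correlated evidence accumulators and explained why the first decider performs poorly. In their simulations the last decider beat a lone observer, and they too suggested weighting by order. Rigorous results for shared noise include moments of the fastest passage time [6] and the exponential decay rate of the survival probability [7]. These results do not determine which choice a late decider makes, or how accurate a correlated group can be.

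Here we address both questions for large groups. Shared evidence strictly improves the last decisions, and can double their error exponent. Moreover, Condorcet's conclusion that a large jury is almost always right, which fails here for majority rule, holds for a simple order-based rule.

***Model description.*** Each of $N$ agents decides between hypotheses $H^+$ and $H^-$. As in [5], beliefs evolve according to

$$
dX_i=\mu\,dt+\sqrt{2Dc}\,dW+\sqrt{2D(1-c)}\,dW_i, \tag{1}
$$

where $W,W_1,W_2,\dots$ are independent standard Brownian motions and $\mu=\pm|\mu|\ne0$ under $H^\pm$. The biases $X_i(0)$ are independent samples from an arbitrary law $\nu$ on $(-\theta,\theta)$. They are independent of the noise, and $\nu$ is the same under both hypotheses.

Agent $i$ decides at $\tau_i=\inf\{t:|X_i(t)|=\theta\}$ and chooses $d_i=\operatorname{sign}X_i(\tau_i)$. The ordered decision times are $T_1\le\dots\le T_N$, and $n(j)$ is the index of the $j$th decider. Set $a=|\mu|\theta/D$. A lone unbiased observer errs with probability $1/(1+e^a)$ [1]. Throughout, $a>0$, $c\in(0,1)$, and $\nu$ are held fixed as $N$ grows.

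***Late deciders are more accurate than a lone observer.***

**Theorem 1.** *For each fixed $r\ge1$, the probability that the $r$th decider from the end is wrong converges as $N\to\infty$. The limit $\mathcal E(a,c)$ depends on neither $r$ nor $\nu$, and*

$$
\mathcal E(a,c)<\frac1{1+e^{a}}. \tag{2}
$$

*The excess log-odds $\ln[(1-\mathcal E)/\mathcal E]-a$ is strictly increasing in $a$.*

For $c=0$, Eq. (2) becomes an equality [2]. For $c>0$ two effects compete. An agent stays undecided only if its private noise cancels the drift. With less private noise available, the drift pushes the undecided agents harder toward the correct threshold. But the shared noise can also sweep all of them toward the wrong one. A correlation inequality in the Supplemental Material (SM) shows that the first effect always wins.

***The gain in the error exponent saturates at correlation one half.***

**Theorem 2.** *Let $\kappa(c)=\min\{1/(1-c),2\}$. There is an absolute constant $C$ such that, for all $a\ge4$ and $0<c<1$,*

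$$
\big|\ln\mathcal E(a,c)+\kappa(c)\,a\big|\le C\sqrt a. \tag{3}
$$

*For every $a>0$,*

$$
\lim_{c\to1}\mathcal E(a,c)=\frac{1}{\pi^2/3+2a^2}\int_{2a}^\infty\frac{s\,ds}{e^s-1}. \tag{4}
$$

Thus, once half the noise is shared, the limiting error of the last decider is the square of the lone observer's, to exponential order. At $a=2$ the lone observer errs in $11.9\%$ of trials, while Eq. (4) gives $0.82\%$. The limit $N\to\infty$ is taken first in both equations.

***Weighting votes by decision order recovers the truth.*** The error of a collective rule is the average of its error probabilities under $H^+$ and $H^-$. Define the harmonic vote

$$
V_N=\sum_{r=1}^N\frac{d_{n(N+1-r)}}{r}. \tag{5}
$$

**Theorem 3.**

1. *The rule $\operatorname{sign}V_N$ has error at most $CN^{-b}$, where $b=b(a,c)>0$ and $C=C(a,c,\nu)$.*
2. *Every rule that sees only $(d_1,\dots,d_N)$, without order or times, has error at least a positive constant independent of $N$.*
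3. *Let $0\le r<N$ and $N'=N/(r+1)$. Every rule that sees only the biases and the shared and private evidence up to time $T_{N-r}$ has error at least*
$$
(N')^{-(1-c)/c}\exp\big(-C\sqrt{1+\ln N'}\big),\qquad C=C(a,c).
$$

The harmonic vote needs no clock and no knowledge of $a$, $c$, or $\nu$. It succeeds even if every agent is biased toward the wrong answer. Part 3 with $r=0$ shows that power-law decay is the best possible. It also shows that waiting is necessary: a rule that stops while a fixed fraction of agents is undecided cannot have vanishing error.

***Extension to heterogeneous populations.*** Suppose agents are drawn independently from finitely many types, all sharing $W$. Each type has its own threshold, diffusivity, bias law, correlation parameter in $(0,1)$, and nonzero drift of the correct sign. Given $W$, the undecided fraction of each type decays at a deterministic exponential rate.

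If one type has a strictly smallest rate, the harmonic vote still has power-law error (see SM). This condition is automatic when the types differ only in their drifts.

***Discussion.*** The decisions of the bulk of a group reflect a stretch of shared evidence whose length does not grow with $N$. The stragglers remain undecided for a time of order $\ln N$. Harmonic weights give each halving of the undecided population the same influence, and so average the shared noise over this whole period.

We do not obtain a convergence rate in Theorem 1, and expect that very large groups are needed when $c$ is near one or $a$ is large. Whether Eq. (2) has an analogue for every finite group of unbiased agents remains open, as does the best exponent in Theorem 3.

---

# Supplemental Material

## Mathematical preliminaries

Rescale space and time so that $\theta=1$ and $2D=1$. The drift becomes $v=\pm a/2$. With $\varepsilon=1-c$,

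$$
X_i(t)=X_i(0)+Y(t)+\sqrt\varepsilon\,W_i(t),\qquad Y(t)=vt+\sqrt c\,W(t).
$$

We allow any $v\in\mathbb R$, and by symmetry take $v>0$ when computing the error of a decider or of $V_N$. Extend $W$ to all real times, and let $\mathcal F_t$ be generated by its increments before $t$. Positive constants $C,b$ may change from line to line.

Given $Y$, the agents are independent and identically distributed. For a generic agent define

$$
S(t)=\mathbb P(\tau>t\mid Y),\qquad F_\pm(t)=\mathbb P(\tau\le t,\ d=\pm1\mid Y),\qquad d\Lambda_\pm=dF_\pm/S .
$$

These functions are continuous, and $\Lambda:=\Lambda_++\Lambda_-=-\ln S$ increases to infinity. Let $q_t$ be the law of $X(t)$ given $Y$ and $\tau>t$, and write $\langle f\rangle_t=\int f\,dq_t$.

Apply Itô's formula to $f(X(t\wedge\tau))$, condition on $Y$, and divide by $S$ (compare [9]). With $\mathcal Lf=\frac12f''+vf'$, this gives

$$
d\langle f\rangle=\langle\mathcal Lf\rangle dt+\sqrt c\,\langle f'\rangle dW+\sum_\pm\big(\langle f\rangle-f(\pm1)\big)d\Lambda_\pm \tag{S1}
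$$

whenever $f'$ is Lipschitz.

Let $K_{s,t}(x,y)>0$ be the transition density, given $Y$, of the belief killed at $\pm1$. By the Cameron–Martin formula for the private noise, adding a drift $\delta$ on $[s,t]$ multiplies $K_{s,t}(x,y)$ by

$$
\exp\Big(\frac\delta\varepsilon\big[y-x-Y(t)+Y(s)\big]-\frac{\delta^2(t-s)}{2\varepsilon}\Big). \tag{S2}
$$

The same factor with $y=\pm1$ applies to exits at time $t$.

We use two standard facts. They and the two propositions below are proved in the final section.

**Lemma 4.** *A Brownian motion or bridge, conditioned to stay between two continuous walls for a finite time, is stochastically increasing in the walls and in its prescribed endpoints. The lower wall may be $-\infty$.*

For a law on $(-1,1)$, let $m$ be its mean and $\sigma^2$ its variance. Let $y_\pm=1\mp m$ be the mean distances to the thresholds.

**Lemma 5.** *For log-concave densities on $(-1,1)$:*

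*(a) $\langle(1\mp x)^p\rangle\le p!\,y_\pm^p$ for integers $p\ge1$, and $1/\langle e^{\lambda(1\mp x)}\rangle\ge1-\lambda y_\pm$ for $\lambda\ge0$.*

*(b) $y_\pm^2-\sigma^2\ge0$. If $y_\pm\ge\eta>0$, then $y_\pm^2-\sigma^2\ge\beta(\eta)$, a positive constant depending only on $\eta$.*

*(c) $1-|m|\le C\langle1-x^2\rangle$, with $C$ absolute.*

## Some long-time asymptotics

The fixed quasi-stationary distribution used in [2] is replaced here by a stationary random one. For positive densities put

$$d_H(q,q')=\sup\ln(q/q')-\inf\ln(q/q').$$

Both $S$ and $dF_\pm$ after time $s$ are positive linear functionals of the unnormalized density at time $s$. Hence, for two populations driven by the same $Y$ after time $s$,

$$
d_H(q_s,q_s')\le\eta\quad\Longrightarrow\quad e^{-\eta}\le d\Lambda_\pm/d\Lambda'_\pm\le e^\eta\ \text{ on }[s,\infty). \tag{S3}
$$

Call an interval $[n,n+1]$, $n\in\mathbb Z$, *good* if $|Y-Y(n)|<1/2$ throughout it. These events are independent and have the same positive probability.

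**Proposition 6.** *There is a stationary adapted process of log-concave densities $q_t^*$ with $q_t^*\propto q_s^*K_{s,t}$ for $s<t$. There are also constants $C$ and $\rho<1$, depending only on $v,c$, such that for any initial law at time $s$,*

$$d_H(q_t,q_t^*)\le C\rho^{\,g}$$

*whenever $[s,t]$ contains $g\ge1$ good intervals.*

Let $\Lambda^*_\pm$ be the corresponding hazard measures. Define the mean decision rates

$$
\gamma_\pm(v)=\mathbb E\,\Lambda_\pm^*[0,1],\qquad\gamma=\gamma_++\gamma_- .
$$

**Proposition 7.** *The rates $\gamma_\pm$ are positive and finite. For every $\eta>0$ there are $b=b(v,c,\eta)>0$ and $C=C(v,c,\eta,\nu)$ such that*

$$
\mathbb P\big(|\Lambda_\pm(s+t)-\Lambda_\pm(s)-\gamma_\pm t|>\eta t\big)\le Ce^{-bt}\qquad(s,t\ge0).
$$

We indicate the drift by a superscript, keeping $W$ fixed. Start from the point $0$ at time $s$, use (S2), and let $s\to-\infty$. The stationary objects then satisfy

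$$
q_t^{v}(x)\propto e^{vx/\varepsilon}q_t^{0}(x),\qquad
d\Lambda^{v}_\pm=\frac{d\Lambda^0_\pm}{\langle e^{v(x\mp1)/\varepsilon}\rangle^0_t}. \tag{S4}
$$

On compact subsets of the strip $|\operatorname{Im}v|<\varepsilon$, the denominator has modulus bounded below by a positive deterministic constant. Thus $\gamma_\pm$ are real analytic in $v$. By symmetry, $\gamma_+(0)=\gamma_-(0)$.

## Slowest deciders

We show that the limit in Theorem 1 exists and equals

$$
\mathcal E(a,c)=\gamma_-(v)/\gamma(v),\qquad v=a/2. \tag{S5}
$$

Apply the order-statistics formula of [2, Proposition 1] conditionally on $Y$. The $r$th decider from the end errs with probability

$$
\mathbb E\int f_N(\Lambda)\,d\Lambda_-,\qquad f_N(L)=r\binom Nr(1-e^{-L})^{N-r}e^{-rL}\mathbf 1_{L>0}.
$$

By Scheffé's lemma, $f_N(\ln N+s)$ converges in $L^1(ds)$ to the density $e^{-rs-e^{-s}}/(r-1)!$. Since $d\Lambda_-\le d\Lambda$, we always have $|\int f(\Lambda)d\Lambda_-|\le\|f\|_1$. It therefore suffices to show, for each continuous compactly supported probability density $f$, that

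$$
\Pi(L):=\mathbb E\int f(\Lambda-L)\,d\Lambda_-\to\gamma_-/\gamma\quad\text{as }L\to\infty .
$$

*Step 1: $\Pi(L+z)-\Pi(L)\to0$ uniformly for $0\le z\le L^{1/3}$.* Put

$$t_L=L^{5/6},\qquad \delta=-\frac{\varepsilon z}{vt_L},\qquad\tilde Y(t)=Y(t)+\delta\min(t,t_L).$$

Since $\delta^2t_L\to0$, the total variation distance between the laws of $Y$ and $\tilde Y$ tends to zero.

By (S2), replacing $Y$ with $\tilde Y$ multiplies the unnormalized density at time $t_L$ by $e^{z+o(1)}$. Here $o(1)$ tends to zero in probability, uniformly in position and in $z$. Hence, uniformly for $t\ge t_L$,

$$\tilde\Lambda=\Lambda-z+o(1),\qquad d\tilde\Lambda_-=(1+o(1))\,d\Lambda_-.$$

Proposition 7 gives $\Lambda(t_L)=o(L)$ in probability, so with probability tending to one the times before $t_L$ contribute nothing. Therefore

$$\int f(\tilde\Lambda-L)\,d\tilde\Lambda_--\int f(\Lambda-L-z)\,d\Lambda_-\to0$$

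in probability. Both integrals lie in $[0,1]$, and the claim follows.

*Step 2: averaging.* Average Step 1 over $z\in[0,L^{1/3}]$ to get

$$
\Pi(L)=L^{-1/3}\,\mathbb E\,\Lambda_-(I_L)+o(1),\qquad I_L=\{t:L\le\Lambda(t)\le L+L^{1/3}\}.
$$

Cover $[0,2L/\gamma]$ by consecutive blocks of length $L^{1/4}$, and fix a small $\eta>0$. By Proposition 7 and a union bound, with probability tending to one every block has $\Lambda_\pm$-mass within $\eta L^{1/4}$ of $\gamma_\pm L^{1/4}$.

On this event $I_L$ is a union of blocks, up to $\Lambda$-mass $O(L^{1/4})$. Thus $L^{-1/3}\Lambda_-(I_L)=\gamma_-/\gamma+O(\eta)+o(1)$. The left side always lies in $[0,1]$, so (S5) follows.

## Proof of Eqs. (3) and (4) in main text

In this section all processes are stationary, we drop the stars, and constants $C$ are absolute.

***An exact representation.*** Taking $f=x$ and $f=x^2$ in (S1), and applying Itô's formula to $m^2$, gives

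$$
dm=dY-y_+d\Lambda_++y_-d\Lambda_-, \tag{S6}
$$

$$
d\langle x^2\rangle=dt+2m\,dY-\langle1-x^2\rangle d\Lambda,\qquad
d\sigma^2=\varepsilon\,dt-\sum_\pm(y_\pm^2-\sigma^2)\,d\Lambda_\pm . \tag{S7}
$$

Let $\ell_\pm(v)=\mathbb E\int_0^1y_\pm\,d\Lambda_\pm$. Taking expectations in (S6) gives $\ell_+-\ell_-=v$. Differentiating (S4) and using Lemma 5(b) gives

$$
\varepsilon\gamma_\pm'=\pm\ell_\pm,\qquad \varepsilon\ell_+'=\mathbb E\int_0^1(y_+^2-\sigma^2)\,d\Lambda_+\ge0.
$$

Also, $\gamma_-(v)\to0$ as $v\to\infty$, by (S4) and dominated convergence. Hence

$$
\varepsilon\gamma_-(v)=\int_v^\infty\ell_-(w)\,dw,\qquad
\varepsilon\gamma(v)=2\int_0^\infty\ell_-(w)\,dw+\frac{v^2}2. \tag{S8}
$$

It remains to estimate $\ell_-$. For $v>0$ put $\Phi_t=\langle e^{-2v(1+x)}\rangle_t$. Since $\mathcal Le^{-2vx}=0$, taking expectations in (S1) gives

$$
\mathbb E\int_0^1(1-\Phi)\,d\Lambda_-=\mathbb E\int_0^1(\Phi-e^{-4v})\,d\Lambda_+ . \tag{S9}
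$$

The inequality $e^u\ge1+u$ implies $1-\Phi\le2vy_-$ and $\Phi-e^{-4v}\ge2ve^{-4v}y_+$. Thus $\ell_-\ge e^{-4v}\ell_+$, that is,

$$
\ell_-(v)\ge\frac v{e^{4v}-1}. \tag{S10}
$$

***An upper bound.*** We claim that

$$
\ell_-(v)\le\exp\big(-2\kappa v+C\sqrt v\big)\qquad(v\ge2). \tag{S11}
$$

*Step 1: a pathwise bound on $\Phi$.* For $w>0$ let

$$
M_t(w)=\sup_{s\ge0}\big\{\sqrt c\,[W(t-s)-W(t)]-ws\big\},\qquad\hat M_t(w)=\min\{M_t(w),2\}.
$$

Set $\hat M_t(w)=2$ for $w\le0$. We show that for every drift $w$ and every $\delta>0$,

$$
1-m_t^w\le\hat M_t(w-\delta)+2\varepsilon/\delta. \tag{S12}
$$

Since $1-m\le2$, we may assume $w>\delta$. Start a belief with drift $w$ from $0$ at time $t-T$. Given $Y$, the path $X(\cdot)+Y(t)-Y(\cdot)$ is a Brownian motion with variance parameter $\varepsilon$, and it ends at $X(t)$. Its upper wall at time $t-s$ is

$$1+Y(t)-Y(t-s)\ge1-M_t(w-\delta)+\delta s.$$

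Lower the upper wall to this line, remove the lower wall, and start one unit below the line. By Lemma 4, the conditioned endpoint decreases stochastically.

The distance to the line is now a Brownian motion with drift $-\delta$, started at $1$ and conditioned to stay positive. Its final density is proportional to $e^{-\delta y/\varepsilon-y^2/(2\varepsilon T)}\sinh\big(y/(\varepsilon T)\big)$. As $T\to\infty$ this converges, together with its mean, to the density proportional to $ye^{-\delta y/\varepsilon}$. That density has mean $2\varepsilon/\delta$, which proves (S12).

By (S4),

$$
\ln\Phi_t=-4v+\frac1\varepsilon\int_{(1-2\varepsilon)v}^v(1-m_t^w)\,dw .
$$

Insert (S12) with $\delta=\varepsilon\sqrt v$. Shifting the argument of $\hat M$ by $\delta$ changes its integral by at most $2\delta$. Thus, almost surely for all $t$,

$$
\Phi_t\le e^{-4v+6\sqrt v}\,\Psi_t,\qquad\Psi_t:=\exp\Big(\frac1\varepsilon\int_{(1-2\varepsilon)v}^v\hat M_t(w)\,dw\Big). \tag{S13}
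$$

*Step 2: the mean of $\Psi$.* Let $w_1=\max\{(1-2\varepsilon)v,1\}$. The part of the integration range below $w_1$ is empty unless $\varepsilon>1/4$. It contributes at most $8+(4-2\kappa)v$ to $\ln\Psi_0$.

The remaining contribution $I$ is at most $4v$. Hence $I\le\lambda I+4\sqrt v$, where $\lambda=1-v^{-1/2}$.

We now use Groeneboom's description [10] of the concave majorant of a Brownian motion on $[0,\infty)$ with variance parameter $c$. The lengths $l$ and slopes $z>0$ of its faces form a Poisson process with intensity $(2\pi cl)^{-1/2}e^{-z^2l/(2c)}\,dl\,dz$. Summing over faces, $M_0(w)=\sum l\,(z-w)_+$, and so

$$
I\le\sum l\,G(z),\qquad G(z)=\frac1\varepsilon\int_{w_1}^v(z-w)_+\,dw .
$$

The ratio $\varrho(z)=2cG(z)/z^2$ is at most one, by the following three cases.

- If $\varepsilon\ge1/2$, then $G\le z^2/(2\varepsilon)\le z^2/(2c)$.
- If $\varepsilon<1/2$ and $z\ge v$, then $G\le2v(z-cv)\le z^2/(2c)$.
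- If $\varepsilon<1/2$ and $z<v$, then $z-w_1\le2\varepsilon z$, so $G\le2\varepsilon z^2\le z^2/(2c)$.

The exponential formula for Poisson processes, followed by convexity in $\varrho\in[0,1]$, gives

$$
\ln\mathbb Ee^{\lambda I}\le\int_0^\infty\big[(1-\lambda\varrho)^{-1/2}-1\big]\frac{dz}z
\le v^{1/4}\int_0^\infty\varrho\,\frac{dz}z=v^{1/4}\,\frac c\varepsilon\ln\frac v{w_1}.
$$

The factor $(c/\varepsilon)\ln(v/w_1)$ is at most $3$ if $\varepsilon\le1/4$, and at most $3\ln v$ otherwise. Therefore

$$
\mathbb E\Psi_0\le\exp\big((4-2\kappa)v+C\sqrt v\big). \tag{S14}
$$

*Step 3: from $\Phi$ to the decision rate.* Concavity of $1-e^{-2v(1+x)}$ gives $1-\Phi\ge y_-/4$. Lemma 5(a) gives

$$\Phi-e^{-4v}=\Phi\big(1-1/\langle e^{2v(1-x)}\rangle\big)\le2vy_+\Phi.$$

Put $h=v^{-2}$. By (S9) and stationarity,

$$
\ell_-\le8v^3\,\mathbb E\int_0^h\Phi\,y_+\,d\Lambda_+ . \tag{S15}
$$

We have $y_+\le C(\langle1-x^2\rangle+y_+^2-\sigma^2)$, by Lemma 5(c) if $m\ge0$ and by Lemma 5(b) if $m<0$. Integrating (S7) therefore yields

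$$
A:=\int_0^hy_+\,d\Lambda_+\le C+C\Big|\int_0^hm\,dY\Big|,\qquad\text{so}\quad\mathbb E(A^2\mid\mathcal F_0)\le C.
$$

Let $\omega$ be the oscillation of $W$ on $[0,h]$. For $t\in[0,h]$ we have $\hat M_t\le\hat M_0+\omega$, and hence $\Psi_t\le\Psi_0e^{2v\omega}$. Brownian scaling gives $\mathbb E(e^{4v\omega}\mid\mathcal F_0)\le C$. By the conditional Cauchy–Schwarz inequality,

$$\mathbb E\int_0^h\Psi\,y_+\,d\Lambda_+\le C\,\mathbb E\Psi_0.$$

Together with (S13)–(S15), this proves (S11).

***The error exponent.*** For $0\le w\le2$,

$$\ell_-(w)\le\ell_+(w)\le\ell_+(2)=\ell_-(2)+2\le C.$$

Combined with (S11) and $\kappa\ge1$, this bounds $\ell_-$ on $[0,\infty)$ by an integrable function that does not depend on $c$. For $v\ge2$, Eq. (S8) then gives

$$
v^2/2\le\varepsilon\gamma(v)\le Cv^2,\qquad\varepsilon\gamma_-(v)\le e^{-2\kappa v+C\sqrt v}.
$$

Conversely, (S8) and (S10) give $\varepsilon\gamma_-(v)\ge e^{-4v}/16$ for $v\ge0$. Eq. (S4) gives $\gamma_-(v)\ge e^{-2v/\varepsilon}\gamma_-(0)$. Together these imply $\varepsilon\gamma_-(v)\ge e^{-2\kappa v}/16$. Since $a=2v$, Eq. (3) follows from (S5).

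***The limit $c\to1$.*** Fix $v>0$ and $0<\eta<1/(2v)$. By (S7) and Lemma 5(b),

$$
\mathbb E\int_0^1\mathbf 1\{y_\pm\ge\eta\}\,d\Lambda_\pm\le\varepsilon/\beta(\eta).
$$

Lemma 5(a) gives

$$
1-\Phi\ge2v(1-2v\eta)\,y_-\ \text{ if }y_-<\eta,\qquad
\Phi-e^{-4v}\le\frac{2ve^{-4v}y_+}{1-2v\eta}\ \text{ if }y_+<\eta.
$$

Thus (S9) implies $(1-2v\eta)^2\ell_-\le e^{-4v}(\ell_-+v)+O_{v,\eta}(\varepsilon)$. Let $\varepsilon\to0$ and then $\eta\to0$. With (S10) we obtain

$$\ell_-(v)\to\frac{v}{e^{4v}-1}.$$

Dominated convergence in (S8), with $s=4w$ and $\int_0^\infty s\,ds/(e^s-1)=\pi^2/6$, proves Eq. (4).

The function $v/(e^{4v}-1)$, and the device of integrating it over drifts, appear in Lifshits and Podchishchailov's computation of the energy of the Brownian taut string [8]. That work suggested the form of this limit.

## Late deciders beat a lone observer

We complete the proof of Theorem 1. By (S5), we must show that

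$$\Gamma(v)=\ln\frac{\gamma_+(v)}{\gamma_-(v)}-2v,$$

which vanishes at $v=0$, is strictly increasing.

Call a functional of $Y$ *increasing* if it does not decrease when a continuous nondecreasing function vanishing at $0$ is added to $Y$. Two square-integrable increasing functionals have nonnegative covariance. This is Harris's inequality for Brownian motion [11]. It follows from the version for independent variables by conditioning on dyadic increments and refining.

Start the belief at $0$, fix $t>0$, and let $f$ be bounded and nondecreasing. Lemma 4 applies in two frames.

- The path $X(\cdot)+Y(t)-Y(\cdot)$ ends at $X(t)$. Increasing $Y$ in the above sense raises its starting point and both walls. Hence $\langle f\rangle_t$ is increasing.
- The path $X-Y$ starts at $0$ and has walls $\pm1-Y$, which are lowered. Hence $Y(t)-m_t$ is increasing.

Write $\bar q(f)=\mathbb E\langle f\rangle_t$. Harris's inequality and the Cameron–Martin formula for the *shared* noise give

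$$
c\,\partial_v\bar q(f)=\operatorname{Cov}\big(\langle f\rangle_t,Y(t)\big)\ge\operatorname{Cov}\big(\langle f\rangle_t,m_t\big).
$$

Formula (S2) for the *private* noise gives

$$
\varepsilon\,\partial_v\bar q(f)=\bar q(xf)-\bar q(x)\bar q(f)-\operatorname{Cov}\big(\langle f\rangle_t,m_t\big).
$$

Adding the two cancels the unknown covariance. Since $c+\varepsilon=1$,

$$
\partial_v\bar q(f)\ge\bar q(xf)-\bar q(x)\bar q(f). \tag{S16}
$$

For $0<\eta<1$, let $B_+=(1-\eta,1)$ and $B_-=(-1,-1+\eta)$. Taking $f=\mathbf 1_{B_+}$ and $f=-\mathbf 1_{B_-}$ in (S16) yields

$$\partial_v\ln\frac{\bar q(B_+)}{\bar q(B_-)}\ge2(1-\eta).$$

Integrate in $v$ and let $t\to\infty$. By Proposition 6, the stationary mean $\bar q^*=\mathbb Eq_0^*$ has the property that

$$
\ln\frac{\bar q^*(B_+)}{\bar q^*(B_-)}-2(1-\eta)v\quad\text{is nondecreasing in }v. \tag{S17}
$$

To pass to decision rates, take stationary expectations in (S1) with $f=(x-1+\eta)_+^2/\eta^2$:

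$$
\gamma_+=(1+O(\eta))\,\eta^{-2}\bar q^*(B_+)+\mathbb E\int_0^1\langle f\rangle^*\,d\Lambda^* .
$$

The last term vanishes as $\eta\to0$, by dominated convergence. So $\eta^{-2}\bar q^*(B_+)\to\gamma_+$, and likewise $\eta^{-2}\bar q^*(B_-)\to\gamma_-$. By (S17), $\Gamma$ is nondecreasing.

Finally, $\Gamma$ is real analytic, and it is unbounded by Eq. (3) because $\kappa>1$. It is therefore constant on no interval, and so is strictly increasing. ∎

## Collective decisions

***Proof of Theorem 3, part 1.*** Let $R(t)$ be the number of agents undecided just before $t$. Given $Y$, the counts of $\pm$ decisions have compensators $\int R\,d\Lambda_\pm$. Each such decision changes the running vote $V(t)$ by $\pm1/R$. Hence

$$
\exp\Big(-V(t)-\sum_\pm\int_0^tR\,(e^{\mp1/R}-1)\,d\Lambda_\pm\Big),
$$

stopped at $T_N$, is a nonnegative local martingale.

Put $\Delta=\Lambda_+-\Lambda_-$ and $Q=\int_0^{T_N}d\Lambda/R$. Since $R(e^{\mp1/R}-1)\le\mp1+1/R$, we get $\mathbb Ee^{\Delta(T_N)-V_N-Q}\le1$.

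The variables $\Lambda(\tau_i)$ are independent standard exponentials. Their spacings give $Q=\sum_{r\le N}E_r/r^2$, where the $E_r$ are also independent standard exponentials. Thus $\mathbb Ee^{Q/2}\le\prod_{r\ge1}\big(1-1/(2r^2)\big)^{-1}<\infty$. By Cauchy–Schwarz, uniformly in $N$,

$$
\mathbb E\,e^{(\Delta(T_N)-V_N)/4}\le C. \tag{S18}
$$

Theorem 1 gives $\gamma_+>\gamma_-$. Let $t_0=(\ln N)/(4\gamma)$. Sum the bound in Proposition 7 over integer times and use the monotonicity of $\Lambda_\pm$. Outside an event of probability $CN^{-b}$,

$$
\Lambda(t_0)\le\tfrac12\ln N,\qquad\Delta(t)\ge\tfrac12(\gamma_+-\gamma_-)\,t\quad\text{for all }t\ge t_0.
$$

Also, $\mathbb P(\Lambda(T_N)\le\frac12\ln N)=(1-N^{-1/2})^N\le e^{-\sqrt N}$. So with probability at least $1-CN^{-b}$ we have $T_N>t_0$, and hence $\Delta(T_N)\ge b\ln N$. Markov's inequality and (S18) now give $\mathbb P(V_N\le0)\le CN^{-b}$. ∎

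***Proof of part 2.*** Given $Y$, the choices are independent, and each equals $+1$ with probability $F_+(\infty)$. The total variation distance between the laws of $(d_1,\dots,d_N)$ under $H^+$ and $H^-$ is therefore at most that between the two laws of $F_+(\infty)$. The latter does not depend on $N$, and it suffices to show that it is less than one.

Under either hypothesis, condition on the bridge of $Y$ over $[0,1]$ and on its increments after time $1$. Then $F_+(\infty)$ is a function of the Gaussian variable $Y(1)$. This function is real analytic by the Cameron–Martin formula for the private noise. It tends to $0$ and $1$ as $Y(1)$ tends to $-\infty$ and $+\infty$.

Its law is therefore equivalent to Lebesgue measure on $(0,1)$, and the same is true after removing the conditioning. The two laws are thus not mutually singular. ∎

***Proof of part 3.*** Let $y_0=2+\sqrt{2\varepsilon\ln N'}$. Given $Y(1)=y\ge y_0$, an agent is undecided at time $1$ with probability at most

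$$\mathbb P\big(W_i(1)<-\sqrt{2\ln N'}\big)\le1/(2N').$$

By Markov's inequality, $T_{N-r}\le1$ with conditional probability at least $1/2$.

On that event the rule uses only information from $[0,1]$. Given $Y(1)$, this information has the same law under both hypotheses. The sum of the two error probabilities is therefore at least

$$
\frac12\int_{y_0}^{y_0+1}\frac{e^{-(y+|v|)^2/(2c)}}{\sqrt{2\pi c}}\,dy\ \ge\ (N')^{-\varepsilon/c}\,e^{-C\sqrt{1+\ln N'}}.\qquad∎
$$

## Heterogeneous population

Use a common time unit. Let type $k$ have probability $\pi_k>0$, and mark its quantities by a superscript. Suppose $\gamma^1<\gamma^k$ for all $k\ne1$. For types that differ only in their drifts, (S8) shows that this holds with type $1$ the one of weakest drift.

The mixture has $S=\sum_k\pi_kS^k$ and $d\Lambda_\pm=\sum_kw_k\,d\Lambda^k_\pm$, where $w_k=\pi_kS^k/S$. Fix $\eta\in(0,1)$. By Proposition 7, outside an event of probability $Ce^{-bt}$,

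$$\Lambda^k(s)\le C_1s,\qquad1-w_1(s)\le C_1e^{-b_1s}\qquad\text{for all $k$ and all }s\ge\eta t,$$

with $C_1,b_1>0$ independent of $\eta$. Since $\Lambda\le\Lambda^1-\ln\pi_1$, it follows that

$$
|\Lambda_\pm(t)-\Lambda^1_\pm(t)|\le\Lambda(\eta t)+\Lambda^1(\eta t)+\sum_k\int_{\eta t}^\infty(1-w_1)\,d\Lambda^k\le2C_1\eta t+C.
$$

Thus the bound in Proposition 7 holds for the mixture, with $s=0$ and rates $\gamma^1_\pm$. The proof of Theorem 3, part 1 then applies unchanged.

## Proofs

***Proof of Lemma 4.*** Impose the walls only on a finite time grid. Let $f$ and $\tilde f$ be the joint densities on the grid for the lower and the higher data. The Gaussian kernel is totally positive of order two, so $f(z\wedge z')\tilde f(z\vee z')\ge f(z)\tilde f(z')$. This condition implies that $\tilde f$ stochastically dominates $f$ [12]. Now refine the grid. The conditioned laws converge, because a path almost surely does not touch a wall without crossing it. ∎

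***Proof of Lemma 5.*** Subtract from a log-concave density on $[0,\infty)$ the exponential density with the same mean. The difference either vanishes or has sign pattern $-,+,-$. So the exponential law dominates in convex order, and the second moments agree only if the laws do [13]. This gives (a) and $y_\pm^2\ge\sigma^2$.

Log-concave laws on $[-1,1]$, including point masses, form a weakly compact set. For none of them is $1\mp x$ exponential with positive mean. Hence $y_\pm^2-\sigma^2$ has a positive minimum on $\{y_\pm\ge\eta\}$, which proves (b).

Similarly, $\langle1-x^2\rangle$ has a positive minimum on $\{|m|\le1/2\}$. If $m>1/2$, then (a) gives $\langle1-x^2\rangle\ge2y_+-2y_+^2\ge y_+$. The case $m<-1/2$ is symmetric. This proves (c). ∎

***Proof of Proposition 6.*** Let $K$ be the kernel of a good interval $[n,n+1]$, and take $x<x'$ and $y<y'$. Consider independent bridges from $x$ to $y$ and from $x'$ to $y'$, each conditioned to survive. Exchanging paths at their first meeting [14] shows that they meet with probability

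$$
\frac{K(x,y')K(x',y)}{K(x,y)K(x',y')}.
$$

Subtract $Y-Y(n)$ from both paths. By Lemma 4, each is dominated by a Brownian bridge from $3/2$ to $3/2$ conditioned to stay in $(-1/2,2)$. So each is negative at the middle time with probability at least some $p_0=p_0(c)>0$. By symmetry, each is positive there with probability at least $p_0$. The displayed ratio therefore lies in $[p_0^2,1]$.

It follows that $K$ maps any two laws to densities at distance at most $\Delta_0=-2\ln p_0$. By Birkhoff's theorem [15], it contracts $d_H$ by the factor $\tanh(\Delta_0/4)<1$. All other positive kernels are nonexpanding.

There are almost surely infinitely many good intervals in the past. So the normalized densities $K_{s,t}(0,\cdot)$ converge in $d_H$ as $s\to-\infty$. Their limit $q_t^*$ is stationary and adapted, evolves by $K$, and satisfies the stated bound. Each $K_{s,t}(0,\cdot)$ is log-concave, by time discretization and Prékopa's theorem that marginals of log-concave functions are log-concave [16]. Hence so is $q_t^*$. ∎

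***Proof of Proposition 7.*** *Step 1: exponential moments.* Let $\psi=\cos(\pi x/2)$ and $\phi=\psi^p$, where $p\ge4/\varepsilon$ is an integer. Put $\alpha=\varepsilon/2$ and

$$
U=\langle\phi\rangle^{-\alpha}\ge1,\qquad\Theta=e^{\alpha\Lambda}U,\qquad J=\langle\psi^{p-2}\psi'^2\rangle/\langle\phi\rangle .
$$

By Cauchy–Schwarz, $(\langle\phi'\rangle/\langle\phi\rangle)^2\le p^2J$. By (S1) and Itô's formula, the drift of $\Theta$ is at most

$$
\alpha\Theta\Big[-\frac{p(p-1)-(1+\alpha)cp^2}2J+\frac{p\pi^2}8+|v|p\sqrt J\Big]\le\Theta\,(C_0-bJ).
$$

Here we used $p(p-1)-(1+\alpha)cp^2\ge\varepsilon p^2/4$. Thus $e^{-C_0t}\Theta_t$ is a nonnegative local supermartingale, and

$$
\mathbb E\big(e^{\alpha\Lambda[s,s+t]}\mid\mathcal F_s\big)\le e^{C_0t}U_s. \tag{S19}
$$

For a log-concave density, Lemma 5(a,c) gives $\langle\psi^p\rangle^{1/p}\le C(1-|m|)\le C\langle\psi\rangle$. Since $\psi'^2=\frac{\pi^2}4(1-\psi^2)$ and $\langle\psi^{p-2}\rangle\ge\langle\psi\rangle^{p-2}$, we obtain $J\ge bU^\zeta-C$, where $\zeta=2/(p\alpha)$.

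For the stationary process, $U=e^{-\alpha\Lambda}\Theta$ therefore satisfies $dU\le(CU-bU^{1+\zeta})\,dt$, up to a local martingale. Maximizing over $U$ shows that the drift of $t^{1+1/\zeta}U_t$ is bounded above by a constant on $[0,1]$. Localization and Fatou's lemma give $\mathbb E(U_1\mid\mathcal F_0)\le C$. By (S19) and stationarity,

$$
\mathbb E\big(e^{\alpha\Lambda^*[n,n+1]}\mid\mathcal F_{n-1}\big)\le C. \tag{S20}
$$

In particular $\gamma_\pm<\infty$. They are positive because either exit has positive conditional probability.

*Step 2: the stationary process.* Let $\xi_n=\Lambda^*_\pm[n,n+1]$ and $k\ge1$. Resample the increments of $W$ before time $n-k$. This gives a copy $\xi_n'$ of $\xi_n$ that is independent of $\mathcal F_{n-k}$.

By Proposition 6 and (S3), $\xi_n/\xi'_n$ is uniformly close to one if $[n-k,n]$ contains many good intervals. That event is independent of $\mathcal F_{n-k}$, and its probability tends to one as $k\to\infty$. On its complement use (S20) and Cauchy–Schwarz. We conclude that, for some deterministic $k$,

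$$|\mathbb E(\xi_n\mid\mathcal F_{n-k})-\gamma_\pm|\le\eta/2\quad\text{almost surely}.$$

Along each residue class of $n$ modulo $k+1$, the variables $\xi_n-\mathbb E(\xi_n\mid\mathcal F_{n-k})$ are martingale differences. By (S20), they have uniformly bounded conditional exponential moments. Chernoff's bound on each class proves the proposition for $\Lambda^*_\pm$ at integer times. Stationarity and monotonicity extend it to all times.

*Step 3: arbitrary biases.* Take $\eta<1$. By Proposition 6, $d_H(q_{\eta t},q^*_{\eta t})\le\eta$ outside an event of probability $Ce^{-bt}$. Then (S3) gives, for every $s\ge0$,

$$
\big|\Lambda_\pm[s,s+t]-\Lambda_\pm^*[s,s+t]\big|\le\Lambda(\eta t)+\Lambda^*[0,\eta t]+(e^\eta-1)\Lambda^*[s,s+t].
$$

Since $\nu$ is a law on the open interval, $U_0<\infty$. By (S19) and Step 2, the right side is at most $C_1\eta t$ outside an event of probability $Ce^{-bt}$, where $C_1$ depends only on $v$ and $c$. The law $\nu$ enters only through the prefactor $U_0$. As $\eta$ is arbitrary, the proof is complete. ∎
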